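# Approximation schemes for weakly coupled maintenance problems with partial information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Parmentier model predictive maintenance as a weakly coupled partially observable Markov decision process (POMDP): $M$ components deteriorate as hidden Markov chains, and at most $K$ of them can be replaced in each of $T$ periods. For tractability, their integer programs are built on memoryless policies. We ask whether forgetting makes this problem easier to approximate, and prove the opposite. For one component, the best memoryless value is NP-hard to approximate within a constant error per period, whereas history-dependent policies admit a randomized polynomial-time approximation scheme. The scheme needs no assumption on the chains or the sensors. It extends to every capacity, in polynomial time for large systems and in quasi-polynomial time in general. With slightly more capacity, any inverse polynomial error on the total reward is reached in quasi-polynomial time. This last result rests on a new algorithm for optimal stopping, which reaches accuracy $\eta$ with $O(\log^2(1/\eta))$ levels of nested simulation.

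**Keywords:** POMDP, weakly coupled dynamic programs, predictive maintenance, optimal stopping, approximation scheme

## 1 Introduction

An operator looks after $M$ machines whose wear it cannot see. In each of $T$ periods, every machine sends a noisy signal, and the operator may replace at most $K$ machines by new ones. Cohen and Parmentier [1] model this situation, which arises for aircraft equipment and for bridges, as a weakly coupled POMDP. Each machine is a hidden Markov chain, and a replacement restarts the chain.

The number of joint states is exponential in $M$, and the number of histories is exponential in $T$. To deal with histories, the integer programs of [1] use *memoryless* policies, which see only the latest observation. For generic POMDPs, this lowers the complexity of exact optimization from PSPACE to NP [2, 3]. We ask whether it helps when one seeks a nearly optimal policy for the maintenance problem itself.

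Generic POMDPs are hard even to approximate, with or without memory [4]. The known reductions use actions that steer the hidden state, while a maintenance action can only restart it. Positive results usually restrict the model. Golowich, Moitra and Rohatgi [5] plan in quasi-polynomial time when the emission matrix is well conditioned, and threshold policies are optimal under monotonicity assumptions [6, 7]. The bounds and policies of [1, 8, 9] perform well in experiments, but are not approximation schemes.

Systems with many components are usually treated by Lagrangian relaxation [10]. There are constant-factor algorithms for machine replenishment with observed states [11]. When the state of a component is just its age, there are constant-factor algorithms [12] and, for concave payoffs, an approximation scheme [13]. In these works the subproblem of one component is easy. Here it is a POMDP.

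Deciding when to replace one component is an optimal stopping problem. Sparse sampling [14] and multilevel Monte Carlo [15, 16, 17] need only a simulator, but their cost bounds grow exponentially with the number of dates. Goldberg and Chen [18] obtained a polynomial bound for each fixed accuracy $\eta$, by nesting about $1/\eta$ simulations. This does not suffice here. We must chain up to $T$ stopping problems, so we need an inverse polynomial $\eta$.

Our contributions are as follows. Rewards lie in $[0,1]$, and $N$ is the size of the instance.

1. We solve any bounded stopping problem with $d$ dates using $(d/\eta)^{O(\log^2(1/\eta))}$ simulator calls (Theorem 2). To our knowledge, this is the first bound that is quasi-polynomial in $d$ and $1/\eta$ jointly.
2. We compute a feasible maintenance policy within $\varepsilon MT$ of the history-dependent optimum (Theorem 8). For fixed $\varepsilon$, the time is polynomial if $M$ is large or $K=M$, and quasi-polynomial in all cases.
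3. We reach a total error $\varepsilon$ in time quasi-polynomial in $N/\varepsilon$, using slightly more capacity (Theorem 9). With the exact capacity, this accuracy is NP-hard to reach (Proposition 11).
4. We show that the memoryless problem is NP-hard to approximate within $\varepsilon_0T$ for a constant $\varepsilon_0>0$, already for one component with two observations (Theorem 10).

Section 2 defines the problem. Section 3 treats optimal stopping, Section 4 builds the schemes, and Section 5 gives the hardness results. The proofs for these three sections are in Appendices A, B and C.

## 2 Weakly coupled maintenance problem

### 2.1 Problem definition

Component $m\in[M]$ has finite state and observation spaces, an initial law $p^m(s)$, an emission kernel $p^m(o|s)$ and a transition kernel $p^m(s'|s,a)$. Action $0$ keeps the component. Action $1$ replaces it, which means that $p^m(s'|s,1)=p^m(s')$. The components move and emit independently.

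In period $t\in[T]$, the decision maker sees the observations $O_t^m$, chooses the actions $A_t^m$, and earns $\sum_m r^m(A_t^m,S_{t+1}^m)$, where $r^m\in[0,1]$. The example of [1, Section 2.3], which charges for replacements and for visits to a failure state, has this form after a translation and a common rescaling.

A policy is *feasible* if, almost surely,

$$\sum_{m=1}^M A_t^m\le K\qquad\text{for all } t\in[T],\tag{1}$$

where $K\in[M]$. The *value* of a policy is its expected total reward. As in [1], $v^*_{\rm his}$ and $v^*_{\rm ml}$ are the optimal values of feasible history-dependent and memoryless policies. Both kinds of policy may depend on $t$. We write $z_{\rm his}$ for the history-dependent optimum when (1) is required only in expectation. Thus $v^*_{\rm his}\le z_{\rm his}$.

The data are rational, and $N\ge2$ is the input length with $T$ written in unary. To *compute a policy* is to run a randomized algorithm that receives the observations and outputs the actions. Its value is averaged over the coins of the algorithm. Running times cover all $T$ periods, and count a draw from an explicit distribution as one operation.

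### 2.2 Lives and reading schedules

A *life* of component $m$ is a realization $(\tilde S_j,\tilde O_j)_{j\ge1}$ of its hidden Markov chain under action $0$, started from $p^m$. Each component uses a sequence of independent lives. The first is born in period $1$, and a replacement in period $b-1$ starts one born in period $b$. That life has *age* $t-b+1$ in period $t$.

Keeping a life at age $j$ earns $r^m(0,\tilde S_{j+1})$. We let a replacement earn its mean reward $\rho^m=\sum_s p^m(s)r^m(1,s)$, which changes the value of no policy.

A *reading schedule* is a set $G\subseteq[T]$ containing $1$. When a life has age $j$, a *$G$-policy* sees only its observations $\tilde O_1,\dots,\tilde O_g$, where $g$ is the largest element of $G$ with $g\le j$. The policy remembers all it has seen and done.

Let $v_G$ and $z_G$ be the optimal values of $G$-policies under (1) and under (1) in expectation. For $G=[T]$, they are $v^*_{\rm his}$ and $z_{\rm his}$.

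## 3 Simulation algorithms for optimal stopping

### 3.1 Background on stopping problems

A *stopping problem with $d$ dates* consists of finitely valued random variables $X_1,\dots,X_d$ and payoffs $Z(H_j)\in[0,1]$, where $H_j=(X_1,\dots,X_j)$. Its value is the maximum of $\mathbb E\,Z(H_\tau)$ over stopping times $\tau\in[d]$. A *simulator call* either evaluates $Z$ at a history or draws the next variable given a history. The dependence between the variables is arbitrary. Throughout this section, $0<\eta\le1/2$.

### 3.2 Problems with few dates

The following bound is an application of multilevel Monte Carlo [15, 16, 17]. We include a proof because we need the base of the exponential to be independent of $\eta$.

**Proposition 1.** *The value can be estimated within $\eta$, with probability at least $3/4$, using $O(600^d\eta^{-4})$ simulator calls.*

### 3.3 Problems with many dates

**Theorem 2.** *The value can be estimated within $\eta$, with probability at least $3/4$, using $(d/\eta)^{O(\log^2(1/\eta))}$ simulator calls.*

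**Flow interpretation.** Regard the cost $1-Z$ as a capacity on each node of the tree of histories. A stopping time is then a cut, and a nonnegative martingale lying below the cost is a flow. Goldberg and Chen [18] use this form of martingale duality [19, 20], and repeatedly push along each path its smallest residual capacity.

We instead double the flow on each path until one of its nodes is close to saturation. After $O(\log(1/\eta))$ rounds, this captures a quarter of the remaining value. Subtracting a martingale shifts all stopping times by the same amount, so the procedure can be repeated on the residual problem. Multiplicative increases of this kind come from distributed packing algorithms [21], and the local simulation of such algorithms from [22].

Both estimators run in time polynomial in the number of calls and the bit length of the data. The median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$.

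**Lemma 3.** *With $d$ value estimates of accuracy $\eta$ and failure probability $\eta$, one can run a stopping rule whose expected payoff is within $2d\eta$ of the value.*

## 4 Approximation schemes for the maintenance problem

### 4.1 Reading the sensors rarely

We cannot shorten histories by forcing regular replacements, since a component that has proved reliable may be worth far more than a new one. We can, however, read the signals in a logarithmic number of batches.

**Proposition 4.** *Let $q\ge1$ be an integer, let $g_1=1$ and $g_{i+1}=g_i+1+\lfloor g_i/q\rfloor$, and let $G=\{g_1,g_2,\dots\}\cap[T]$. Then $|G|=O(q\log N)$ and $v_G\ge v^*_{\rm his}-MT/q$.*

### 4.2 Solving the relaxation

A *plan* is a family of independent randomized policies, one per component, each seeing only its own component, that together satisfy (1) in expectation.

**Proposition 5.** *For every $G$ and $\varepsilon\in(0,1)$, one can compute a plan of $G$-policies with value at least $z_G-\varepsilon$. This takes time $\operatorname{poly}(N/\varepsilon)$, plus $\operatorname{poly}(N/\varepsilon)$ estimates, at accuracy $1/\operatorname{poly}(N/\varepsilon)$, of stopping problems with at most $|G|$ dates. Their simulators run in time $\operatorname{poly}(N/\varepsilon)$.*

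### 4.3 Deducing a feasible policy from a plan

We let virtual components follow the plan, as in [23], and resolve their conflicts at random, as in contention resolution [24]. Each replacement brings a real component back into agreement with its virtual copy, so errors do not accumulate over time.

**Proposition 6.** *Given a plan of value $R$, one can compute with polynomial overhead:*

*(a) a feasible policy of value at least $(1-K^{-1/2})R$;*

*(b) a feasible policy of value at least $R-16M^{4/5}T$;*

*(c) for $\varepsilon\in(0,1)$ and $\ell=\ln(MT^2/\varepsilon)$, a policy of value at least $R-\varepsilon$ that makes at most $K+\sqrt{2K\ell}+\ell$ replacements in each period.*

These bounds say little about small systems, which we solve directly.

**Proposition 7.** *For every $G$ and $\varepsilon\in(0,1)$, a feasible policy of value at least $v_G-\varepsilon$ can be computed in time $(N/\varepsilon)^{O(M|G|)}$.*

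### 4.4 The two schemes

Set $\kappa=0$ if $K=M$, and $\kappa=\min(K^{-1/2},16M^{-1/5})$ otherwise.

**Theorem 8.** *Let $\varepsilon\in(0,1)$. One can compute a feasible policy of value at least*

*(a) $v^*_{\rm his}-(\varepsilon+\kappa)MT$, in time $N^{O(1/\varepsilon)}$;*

*(b) $v^*_{\rm his}-\varepsilon MT$, in time $(N/\varepsilon)^{O(\varepsilon^{-6}\log N)}$.*

When failures are rare, a fixed error per period may exceed the optimal cost itself. The second scheme controls the error on the total reward.

**Theorem 9.** *Let $\varepsilon\in(0,1)$. In time $(N/\varepsilon)^{O(\log^2(N/\varepsilon))}$, one can compute:*

*(a) a policy of value at least $v^*_{\rm his}-\varepsilon$ that makes at most*

$$K+O\big(\sqrt{K\log(N/\varepsilon)}+\log(N/\varepsilon)\big)$$

*replacements in each period, and that is feasible if $K=M$;*

*(b) a feasible policy of value at least $(1-K^{-1/2})v^*_{\rm his}-\varepsilon$;*

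*(c) a number within $\varepsilon$ of $z_{\rm his}$, with probability at least $3/4$.*

*Moreover, $z_{\rm his}-\kappa MT\le v^*_{\rm his}\le z_{\rm his}$.*

The last inequality bounds the error made by imposing the capacity in expectation, which is approximation (C) of [1]. The error per period is independent of the horizon and of the chains.

## 5 Hardness results

### 5.1 Memoryless policies

**Theorem 10.** *There is a constant $\varepsilon_0>0$ such that approximating $v^*_{\rm ml}$ within $\varepsilon_0T$ is NP-hard. This holds with $M=K=1$, two observations, free replacements, and a unit cost in a single absorbing failure state.*

On these instances the linking constraint is void, so the quantities $z_{\rm LB}$, $z_{\rm IP}$, $z_{\rm UB}$ and $z_{\rm LR}$ of [1] all equal $v^*_{\rm ml}$. They are therefore NP-hard to approximate too. On the same instances, Theorem 8(a) comes within $\varepsilon T$ of $v^*_{\rm his}$ in polynomial time, for every fixed $\varepsilon$.

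This answers our question. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the restriction to memoryless policies makes the maintenance problem harder to approximate.

### 5.2 Exact capacity

The extra capacity in Theorem 9(a) cannot be removed entirely, unless NP has randomized quasi-polynomial algorithms. The reduction adapts a device from periodic scheduling [25].

**Proposition 11.** *Approximating $v^*_{\rm his}$ within $1/3$ is NP-hard, even for $K=1$ and deterministic components.*

## 6 Conclusion

Near-optimal history-dependent maintenance policies can be computed for arbitrary hidden Markov deterioration, while near-optimal memoryless ones are NP-hard to find. These are complexity results. The exponents are large, and we do not claim that the algorithms compete in practice with those of [1].

Two questions remain open. We do not know whether Theorem 8(b) can be made polynomial when $M$ is bounded and $K<M$. We also do not know whether $\operatorname{poly}(d/\eta)$ calls suffice in Theorem 2. An efficient algorithm of that kind would make Theorem 9 fully polynomial.

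## A Proofs of Section 3

For a history $h$ of length less than $d$, let $Q(h)$ be the best expected payoff if one does not stop at $h$. Let $V(h)=\max(Z(h),Q(h))$, with $V=Z$ at length $d$. Then $Q(h)=\mathbb E\,V(h')$ for a random one-step extension $h'$ of $h$, and the value is $Q(\emptyset)$.

*Proof of Proposition 1.* Put $\hat V_0=0$. For $l\ge1$, put $\hat V_l=Z$ at length $d$, and $\hat V_l=\max(Z,\hat Q_l)$ at smaller lengths, where

$$\hat Q_l(h)=\sum_{i=1}^{l+1}\frac1{n_i}\sum_{k=1}^{n_i}\big(\hat V_i(h_{ik})-\hat V_{i-1}(h_{ik})\big),\qquad n_i=6\cdot8^{l+1-i}.$$

The $h_{ik}$ are independent one-step extensions of $h$, and all recursive calls use fresh randomness.

We show by backward induction on the length that $\hat Q_l$ and $\hat V_l$ have mean squared error at most $4^{-l}$. The expectation of the sum telescopes, so the bias of $\hat Q_l$ is at most $2^{-l-1}$. Each difference has second moment at most $9\cdot4^{-i}$, so the variance is at most

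$$\sum_{i=1}^{l+1} 9\cdot4^{-i}/n_i\le3\cdot4^{-l-1}.$$

This proves the claim for $\hat Q_l$. Taking the maximum with $Z$ does not increase the error.

Suppose each $\hat V_i$ at the next length uses at most $c\,16^i$ calls, with $c\ge1$. Then $\hat V_l$ uses at most $1+3c\sum_i n_i16^i\le600c\,16^l$ calls. Choose the least $l$ with $2^{-l}\le\eta/2$, and apply Markov's inequality to the squared error of $\hat Q_l(\emptyset)$. ∎

*Proof of Theorem 2.* Put $Y_j=1-Z(H_j)$. For an adapted process $R$, write $\operatorname{val}(R)=\min_\tau\mathbb E R_\tau$. It suffices to estimate $\operatorname{val}(Y)$.

For a function $f$ of the complete path $\omega=H_d$, write $f_j=\mathbb E[f\mid H_j]$. Optional stopping gives

$$\operatorname{val}\big((R_j-f_j)_j\big)=\operatorname{val}(R)-\mathbb Ef.\tag{2}$$

Set

$$\gamma=\eta/32,\qquad P=\lceil\log_{4/3}(1/\gamma)\rceil,\qquad I=\lceil\log_{3/2}(1/\gamma)\rceil,\qquad \xi=\gamma/(4I).$$

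Note that $2P\gamma\le1$. Starting from $f=0$, we update $f$ in $P$ phases of $I$ rounds each. The functions below are deterministic, and the algorithm only samples unbiased estimates of them.

*One phase.* Suppose that $R_j=Y_j-f_j$ lies in $[0,2]$ at every history. Put $\phi^0=\gamma$. For $i=0,\dots,I-1$, define the following randomized test on a path $\omega$.

> Estimate $R_j-2\phi^i_j$ at every date $j$ of $\omega$, so that with probability at least $1-\xi$ all errors are at most $\gamma$. Pass if all the estimates are at least $\gamma$.

Let $\pi^i(\omega)$ be the probability of passing, and put $\phi^{i+1}=(1+\pi^i)\phi^i$. We claim that

$$\phi^I_j\le R_j+2\gamma\ \text{ at every history},\qquad \operatorname{val}(R)\le4\,\mathbb E\phi^I.\tag{3}$$

For the first claim, fix a history of length $j$. If $R_j\ge2\phi^i_j$, then $\phi^{i+1}_j\le2\phi^i_j\le R_j$. Otherwise $\pi^i\le\xi$ on every path through this history, so $\phi^{i+1}_j\le(1+\xi)\phi^i_j$. By induction,

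$$\phi^I_j\le(1+\xi)^I\max(R_j,\gamma)\le(1+\gamma/2)\max(R_j,\gamma)\le R_j+2\gamma.$$

For the second claim, we show that every path has a date with $R_j<4\phi^I_j$. Suppose that $\omega$ has none. Since $\gamma\le\phi^i\le\phi^I$, we have $R_j-2\phi^i_j\ge2\gamma$ along $\omega$ for all $i$ and $j$. Every test then passes with probability at least $1/2$, so

$$\phi^I_d=\phi^I(\omega)\ge(3/2)^I\gamma\ge1.$$

This contradicts $4\phi^I_d\le R_d\le2$. The first date $\tau$ with $R_\tau<4\phi^I_\tau$ is therefore a stopping time in $[d]$, and $\mathbb ER_\tau\le4\,\mathbb E\phi^I_\tau=4\,\mathbb E\phi^I$. This proves (3).

*Convergence.* The phase ends by replacing $f$ with $f+\phi^I-2\gamma$. By (2) and (3), the new residual $R'$ satisfies

$$0\le R'\le R+2\gamma,\qquad\operatorname{val}(R')\le\tfrac34\operatorname{val}(R)+2\gamma.$$

All residuals thus lie in $[0,1+2P\gamma]\subseteq[0,2]$, as assumed. After $P$ phases, (2) gives

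$$0\le\operatorname{val}(Y)-\mathbb Ef\le(3/4)^P+8\gamma\le\eta/2.$$

*Implementation.* Suppose that all earlier tests have been implemented, and run them independently on a path $\omega$. If $k$ of the first $i$ tests of a phase pass, then $2^k\gamma$ is an unbiased estimate of that phase's $\phi^i(\omega)$, by independence. Combining the completed phases gives an unbiased estimate of $f(\omega)$. All these estimates are bounded by $\operatorname{poly}(1/\gamma)$.

To perform the next test on $\omega$, draw $n$ independent completions of each prefix $H_j$. Run all earlier tests on each completion, and average the resulting estimates of $f+2\phi^i$. By Hoeffding's inequality, $n=\operatorname{poly}(1/\gamma)\log(2d)$ gives the required accuracy.

If $c_k$ is the number of calls needed to run the first $k$ tests on one path, then

$$c_{k+1}\le c_k+d+dn(d+c_k).$$

There are $PI=O(\log^2(1/\eta))$ tests, so $c_{PI}=(d/\eta)^{O(\log^2(1/\eta))}$. Averaging over $\operatorname{poly}(1/\eta)$ paths finally estimates $\mathbb Ef$ within $\eta/2$, with probability at least $3/4$. ∎

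*Proof of Lemma 3.* The quantity $Q(h)$ is itself the value of a stopping problem. At each date before $d$, estimate it, and stop if $Z(h)$ is at least the estimate. The loss of a rule is the expected sum, over the visited histories, of $V(h)-Z(h)$ if it stops and $V(h)-Q(h)$ if it continues. Each term is at most $\eta$ when the estimate is accurate, and at most $1$ otherwise. ∎

## B Proofs of Section 4

*Proof of Proposition 4.* The size bound follows from $g_{i+1}\ge(1+1/q)g_i$.

We run an optimal policy on a slower virtual clock. Every real period divisible by $q+1$ is a pause, in which nothing is replaced and the virtual clock stands still. Every other real period executes the next period of the optimal policy. The virtual system uses the same lives as the real one, and is shown each life up to its virtual age. It therefore has the law of the optimally controlled system, and (1) holds.

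A life of virtual age $j$ has real age at least $j+\lfloor(j-1)/q\rfloor$. If $g_i<j\le g_{i+1}$, this is at least $g_{i+1}$. Hence the first $j$ observations have already been read, and we have defined a $G$-policy.

The real system makes the same replacements and keeps each life at least as long. It thus collects every virtual reward, together with further nonnegative rewards. At most $T/(q+1)$ virtual periods are left unexecuted, and each is worth at most $M$. ∎

*Proof of Proposition 5.* Put $\beta=\varepsilon/(2MT)$ and $\Lambda=(MT+1)/\beta$. For $\lambda\in[0,\Lambda]^T$, let $w^m(\lambda)$ be the optimal value of a $G$-policy for component $m$ alone, when a replacement in period $t$ is charged $\lambda_t$. Conditionally on the lives of the other components, a joint $G$-policy acts on component $m$ as such a policy. Hence

$$z_G\le K\sum_t\lambda_t+\sum_mw^m(\lambda).\tag{4}$$

*The priced problem.* Fix $m$ and $\lambda$. Let $W(b)$ be the optimal priced value from period $b$ with a newborn life, so that $W(1)=w^m(\lambda)$ and $W(T+1)=0$. Let $g_1<\dots<g_d$ be the elements of $G$ up to $T-b+1$, and put $g_0=0$ and $g_{d+1}=T-b+2$. Let $X_i$ be the batch of observations at ages in $(g_{i-1},g_i]$.

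No information arrives between readings. Therefore $W(b)$ is the value of the stopping problem whose payoff at date $i$ is

$$\max_{g_i\le j<g_{i+1}}\Big\{\mathbb E\Big[\sum_{k=2}^{j}r^m(0,\tilde S_k)\,\Big|\,H_i\Big]+\rho^m-\lambda_{b+j-1}+W(b+j)\Big\}.$$

At date $d$, the maximum also includes keeping the life to the end of the horizon. The payoffs lie in $[-\Lambda,T]$, so rescaling them to $[0,1]$ costs a polynomial factor in accuracy. The forward–backward recursions for hidden Markov chains provide the simulator.

Compute $\hat W(T),\dots,\hat W(1)$ in this order. Each is an estimate of the value of the stopping problem in which $\hat W$ replaces $W$, truncated to $[0,T-b+1]$. Control each life by the rule of Lemma 3 for the corresponding problem.

Suppose every estimate has error at most $\zeta$ and every rule loses at most $\zeta$. Backward induction shows that $\hat W(1)\ge W(1)-T\zeta$, and that the policy has priced value at least $\hat W(1)-2T\zeta$. Take $\zeta$ and the failure probabilities to be small enough inverse polynomials in $N/\varepsilon$. The expected priced value is then at least $w^m(\lambda)-\varepsilon/(4M)$.

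*Finding prices.* We use online gradient descent [26] for $J=\lceil4\Lambda MT/\varepsilon\rceil^2$ iterations, starting from $\lambda^1=0$. At iteration $k$, compute the above policies for $\lambda^k$, and simulate them once. Let $y^k_t$ be $K$ minus the number of replacements in period $t$. Let $\lambda^{k+1}$ be the projection of $\lambda^k-sy^k$ onto $[0,\Lambda]^T$, where $s=\Lambda/(M\sqrt J)$.

For any fixed $\lambda$ in the box, expanding $\|\lambda^k-sy^k-\lambda\|^2$ and telescoping gives

$$\frac1J\sum_k(\lambda^k-\lambda)\cdot y^k\le\frac{\Lambda^2T}{2sJ}+\frac{sM^2T}2\le\frac\varepsilon4.$$

Let $R$ be the expected reward, and $x_t$ the expected number of replacements in period $t$, at a uniformly random iteration. Taking expectations and using (4), we get

$$R+\sum_t\lambda_t(K-x_t)\ge z_G-\varepsilon/2\qquad\text{for all }\lambda\in[0,\Lambda]^T.$$

The choice $\lambda=0$ gives $R\ge z_G-\varepsilon/2$. Putting the price $\Lambda$ on period $t$ alone gives $x_t\le K+\beta$.

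*The plan.* Each component runs its own independent copy of the whole procedure, and adopts its policy from a random iteration. This preserves $R$ and $x_t$, and makes the components independent. With probability $\beta$, a component instead never replaces. The expected demand is then at most $(1-\beta)(K+\beta)\le K$, and the value drops by at most $\beta MT=\varepsilon/2$. ∎

*Proof of Proposition 6.* Virtual components follow the plan, and we call their replacements *requests*. If a request is served, the new real life becomes the next virtual life. If it is denied, the algorithm simulates the next virtual life, and the real component is kept.

The decision to serve does not depend on the life about to start. We may therefore draw all virtual lives in advance. In particular, the virtual trajectories are independent and have the laws given by the plan. Attach the reward of each request to the life that it starts. First lives are always real.

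Suppose a uniformly random subset of $c$ requests is served whenever more than $c$ compete. Condition on the whole trajectory of one component. The number $X$ of competitors of one of its requests is a sum of independent Bernoulli variables. If $\mathbb EX\le\mu$ with $\mu\ge c$, then $\mathbb E(X-\mu)_+\le\sqrt\mu/2$. The request is thus denied with probability

$$\mathbb E\,\frac{(1+X-c)_+}{1+X}\le\frac{1+\mu-c+\sqrt\mu/2}{c+1}.\tag{5}$$

(a) Apply this rule in each period with $c=\mu=K$. The bound (5) is at most $K^{-1/2}$. The rewards of each virtual life are therefore collected with conditional probability at least $1-K^{-1/2}$.

(b) Put $\theta=M^{-1/5}$. If $K\ge\theta^{-2}$, use (a). Otherwise cut time into blocks of $B=\lceil\theta^{-2}/K\rceil$ periods, so that $\theta^{-2}\le BK\le2\theta^{-2}$. Put

$$n=\lfloor KT/(\theta M)\rfloor,\qquad u=\max(1,\lceil2n/\theta\rceil).$$

Keep only the first $n$ requests of each component. The plan makes at most $KT$ requests in expectation, so the expected number of components affected is at most $KT/(n+1)\le\theta M$. This loses at most $\theta MT$. If $n=0$, we are done.

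Each component draws an independent shift $U$, uniform on $[u]$. If its requests occur at virtual times $t_1<t_2<\cdots$, the $i$-th is assigned to block

$$k_i=\lceil t_i/B\rceil+2i+U.$$

For $i\ge2$, we have $(k_i-k_{i-1}-1)B\ge t_i-t_{i-1}$. A life started by a replacement in block $k_{i-1}$ has therefore reached its planned final age when block $k_i$ begins. The same holds for the first life. So every request is known at the start of its block, no life is cut short, and each component makes at most one request per block.

A request assigned to block $k$ has $\lceil t_i/B\rceil$ in a fixed range of at most $u+2n$ values. Given the trajectory, it is assigned there with probability at most $1/u$. The expected number of requests in the block is thus at most

$$(u+2n)BK/u\le(1+\theta)BK.$$

Select up to $BK$ of them by the random rule, and serve $K$ per period. By (5), conditioning also on the component's own shift, each request is denied with probability at most $3\theta$. This loses at most $3\theta MT$.

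Finally, a selected life starts late by at most

$$(1+2n+u)B\le6nB/\theta\le12\theta T$$

periods. The rewards pushed beyond the horizon total at most $12\theta MT$. The three losses add up to $16\theta MT$.

(c) Serve all requests of a period, unless there are more than $K+\sqrt{2K\ell}+\ell$, in which case serve none. By Bernstein's inequality, this happens in a given period with probability at most $e^{-\ell}$. The loss is at most $Te^{-\ell}\cdot MT=\varepsilon$. ∎

*Proof of Proposition 7.* With $G$-policies, the problem is a Markov decision process. Its state records the period and, for each component, the birth period of the current life and the observations read from it. Expected rewards can be computed, and transitions sampled, by filtering. Let $V_t$ be its value function.

Given the current state, sample scenario trees for each component: one for its current life, and one for each possible future birth period. The children of a node are $n$ independent draws of the next batch of observations. Define a sampled process in which each reading moves a component to a uniformly chosen child, independently across components. It has $(Tn)^{O(M|G|)}$ state–action pairs, and we solve it by dynamic programming.

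Fix a period, a tuple of tree positions and an action, and condition on the observations at these positions. The average of $V_{t+1}$ over the sampled successors is an unbiased estimate of its true expectation. It depends on at most $Mn$ independent draws, each of which can change it by at most $MT/n$. By McDiarmid's inequality, its error exceeds $\eta$ with probability at most

$$2\exp\big(-2\eta^2n/(M^3T^2)\big).$$

For a suitable $n=\operatorname{poly}(N/\eta)$, a union bound shows that all errors are at most $\eta$, with probability at least $1-\eta$. By backward induction, all sampled action values are then within $T\eta$ of the true ones.

Repeat this computation in each period, and take the best feasible action of the sampled process. The total loss is at most $T(2T\eta+MT\eta)$. Take $\eta=\varepsilon/(3MT^2)$. ∎

*Proof of Theorem 8.* Take $G$ from Proposition 4 with $q=\lceil2/\varepsilon\rceil$. Then $|G|=O(\varepsilon^{-1}\log N)$ and

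$$z_G\ge v_G\ge v^*_{\rm his}-\varepsilon MT/2.$$

(a) Since $600^{|G|}=N^{O(1/\varepsilon)}$, Propositions 1 and 5 give a plan of value at least $v^*_{\rm his}-\varepsilon MT$ in the stated time. If $K=M$, the plan is feasible. Otherwise apply Proposition 6(a) or 6(b).

(b) If $16M^{-1/5}\le\varepsilon/2$, apply (a) with $\varepsilon/2$. Otherwise $M=O(\varepsilon^{-5})$, and we apply Proposition 7 with accuracy $\varepsilon/2$. ∎

*Proof of Theorem 9.* Take $G=[T]$. Proposition 5 and Theorem 2 give, in the stated time, a plan whose value lies in $[z_{\rm his}-\varepsilon/2,\,z_{\rm his}]$. Part (a) follows from Proposition 6(c) with accuracy $\varepsilon/2$, and part (b) from Proposition 6(a). For (c), average the reward over $\operatorname{poly}(N/\varepsilon)$ independent simulations of the plan. The last claim is immediate if $K=M$. Otherwise it follows from Proposition 6(a) and 6(b) by letting $\varepsilon\to0$. ∎

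## C Proofs of Section 5

*Proof of Theorem 10.* Maximum independent set is APX-hard in cubic graphs [27]. Since such a graph on $n$ vertices has independence number $\alpha\ge n/4$, there is a constant $c>0$ for which approximating $\alpha$ within $cn$ is NP-hard.

Take a cubic graph on $[n]$. Call *scenarios* its $n$ singletons and its $3n/2$ edges. Put $L=n^2$ and $T=2L$. The reward is $0$ if the next state is the failure state $F$, and $1$ otherwise. The two observations are *quiet* and *alarm*.

With probability $1/2$, a life starts in $F$, which is quiet and absorbing under action $0$. Otherwise it draws a uniform hidden scenario $e$ and counts its age. Each scenario thus has probability $1/(5n)$. The life raises an alarm at the ages $L+v$ with $v\in e$, and at age $L+n+1$. It is quiet at all other ages. After age $L+n+1$, an edge scenario moves to $F$, and a singleton moves to an absorbing healthy state.

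Some optimal memoryless policy is deterministic [1, Proposition 2], so consider a deterministic one. A life reveals nothing up to age $L$, so every period spent at such an age has expected reward $1/2$. If no life reaches age $L+1$ by period $T$, the value is $L$. Otherwise exactly one does, and it does so in a deterministic period, since all earlier observations are quiet.

The next $n+1$ periods, starting with that one, change the value by at most $(n+1)/2$. After them the life is quiet. If it has survived, it is therefore kept for a deterministic number $\ell\le L$ of further periods. The value is within $(n+1)/2$ of $L+\ell\Delta/2$, where

$$\Delta=\mathbb P(\text{the life survives and is healthy})-\mathbb P(\text{the life survives and has failed}).$$

We claim that $\Delta\le\alpha/(5n)$. If the policy replaces on a quiet observation at some age $L+v$ with $v\in[n]$, at most one singleton survives, and the claim holds. Otherwise, let $U$ be the set of vertices whose alarm triggers no replacement. The scenarios that reach age $L+n+1$ are the singletons in $U$ and the $e(U)$ edges inside $U$. They all raise the last alarm and are treated alike. Thus

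$$5n\Delta\le\max(0,|U|-e(U))\le\alpha,$$

because deleting one endpoint of each edge inside $U$ leaves an independent set.

Conversely, let $U$ be a maximum independent set. Replace on an alarm in period $L+v$ for each $v\in[n]\setminus U$, on a quiet observation in period $L+n+1$, and never otherwise. This gives $\Delta=\alpha/(5n)$ and $\ell=L-n-1$. Hence

$$\frac{v^*_{\rm ml}}T=\frac12+\frac{\alpha}{20n}+O(1/n),$$

and any $\varepsilon_0<c/20$ proves the theorem. ∎

*Proof of Proposition 11.* It is NP-complete to decide whether the vertices of a cubic graph can be partitioned into at most $k$ cliques [28]. Give each edge $e$ its own prime $p_e>k$, of polynomial magnitude. For each vertex $v$, put $l_v=k\prod_{e\ni v}p_e$.

The partition exists if and only if there are pairwise disjoint residue classes $a_v \bmod l_v$. Indeed, $\gcd(l_u,l_v)=k$ for nonadjacent vertices, so grouping disjoint classes by $a_v\bmod k$ yields cliques. Conversely, let $a_v \bmod k$ be the index of the clique of $v$, and give the endpoints of each edge $e$ different residues modulo $p_e$.

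Create one component per vertex $v$, whose state is its age, capped at $l_v+2$. It earns $1$ on reaching age $l_v$, earns $0$ on reaching age $l_v+1$, and earns $1/2$ in all other cases. Put $K=1$, $l=\max_v l_v$ and $T=(2M+2)l^3$.

Call a life of $v$ *exact* if it occupies exactly $l_v$ of the periods $1,\dots,T+1$. A schedule with $E$ exact lives has value $(MT+E)/2$. Put $E_0=\sum_v(T+1)/l_v$.

If disjoint classes exist, replace each $v$ in the periods of its class. All its lives are exact, except possibly the first and the last. Hence $E\ge E_0-2M$.

Suppose that no such classes exist, and consider any $l^2$ consecutive periods in $[T]$. If exact lives covered them for every component, the replacements of each $v$ in this window would follow a residue class modulo $l_v$. Two of these classes would intersect, and they would do so within the window, violating (1).

At least $T/l^2$ component–period pairs are therefore not covered by exact lives. It follows that

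$$E\le E_0-T/l^3=E_0-2M-2.$$

The values in the two cases are separated by a gap of at least $1$. ∎
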